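# HOW MANY HARMONICS CAN THE WAVE-SHAPE F-TEST SUM? A SHARP TAIL CONDITION AND SPURIOUS PULSE TRAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wave-shape F-statistic of Liu and Wu detects a non-sinusoidal oscillation by summing Thomson's F-statistic over $L$ harmonics. Its existing null theory keeps $L$ bounded. We let $L$ grow like $N^\gamma$, where $N$ is the sample size and $0<\gamma<1$. For linear noise, the statistic has an explicit Gumbel limit if and only if the innovations satisfy a tail condition of order $4/(2-\gamma)$. Any higher moment also suffices for nonlinear noise with geometrically decaying physical dependence. Beyond the threshold, the frequency search brings a few outliers into phase and mistakes them for a pulse train. When $1/\gamma$ is not an integer, we find the resulting limit laws, which change in steps as $\gamma$ crosses $1/2,1/3,\dots$.

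## 1. Introduction

Heartbeats and footsteps produce oscillations with narrow peaks, and the narrower the peak, the more harmonics share its energy. To detect such a signal, Liu and Wu [LW] add Thomson's multitaper F-statistic [Tho82] over the first $L$ multiples of a trial frequency and maximize over that frequency. They calibrate the test by Gaussian simulation, supported by an approximation theorem for bounded $L$ [LW, Theorem 5.2]. In their accelerometer study, however, $N=1000$ and $L=16\approx N^{0.4}$. This suggests a question: *how many harmonics can be summed before the null distribution depends on the law of the noise, and what happens then?*

We answer it for linear noise with innovations $\varepsilon_n$ and polynomially growing $L$. The Gaussian approximation holds exactly when
$$N\,\mathbb P\Big(\varepsilon_0^2>N\sqrt{(\log N)/L}\Big)\to0 .$$
For Pareto-type tails of index $\alpha\in(2,4)$, this reads $L=o(N^{2-4/\alpha}\log N)$.

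Informally, two innovations $\varepsilon_s,\varepsilon_t$ add $2L\varepsilon_s\varepsilon_t/N$ to the statistic when $s-t$ is a whole number of trial periods. This competes with a Gaussian maximum of size $\sqrt{2L\log N}$. There are about $N$ distinguishable trial frequencies, and each alignment retains a fraction $1/L$ of them. The search can therefore afford about $1/\gamma$ alignments, and each one reduces the Gaussian maximum still available. Theorem 4.1 makes this trade-off precise.

We now turn to related work. Gumbel limits for the largest periodogram ordinate are proved in [DM99] for independent noise, in [LL09] for dependent noise, and in [CCH20] for functional data. The infinite-variance case is studied in [MRS00]. None of these sums over harmonics. Baluev [Bal09] approximates false alarm probabilities for a fixed number of harmonics in Gaussian noise. Koike [Koi19] gives Gaussian approximations for maxima of quadratic forms, and we use his theorem for Gaussian inputs. His finite-moment criterion for other inputs [Koi19, Lemma 3.1(a)] would require more than six moments even for the quadratic approximation of our statistic.

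Our comparison argument combines the soft maximum of [CCK13] with interpolation under local dependence, as in [Röl13]. The main additional steps are a gradient bound that remains useful up to the threshold and an analysis of the alignments. The results have analogues in the tail criterion of Lee and Yin [LY14] for Wigner matrices and in the energy–entropy balance of heavy-tailed polymers [AL11].

Section 2 sets up the problem. Section 3 gives the Gumbel limit and the tail condition, and Section 4 treats heavier tails. All proofs are in the appendices.

We use the following notation. Put $e(x)=e^{2\pi ix}$ and $\operatorname{sinc}x=(\sin x)/x$, and let $\|x\|_{\mathbb T}$ be the distance from $x$ to $\mathbb Z$. Vector norms are $|\cdot|$ (Euclidean), $|\cdot|_1$ and $|\cdot|_\infty$. The constants $c,C>0$ may change from line to line, and "w.h.p." means with probability tending to one. We write $U\prec B$, or $U=O_\prec(B)$, if $(\mathbb E|U|^q)^{1/q}\le C_{q,c}N^cB$ for all $q\ge1$ and $c>0$, uniformly in all indices. Such bounds pass to products and to maxima of polynomially many variables.

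## 2. Noise model and the statistic

### 2.1. Noise model

We work under the null hypothesis, without a trend. The data $X_0,\dots,X_{N-1}$ come from a centered process $X_n=g(\dots,\varepsilon_{n-1},\varepsilon_n)$ with i.i.d. $\varepsilon_n$ and spectral density $S_X$. Following [Wu05], let $\Theta_{m,2}=\sum_{n\ge m}\|X_n-X_n^*\|_2$, where $X_n^*$ is obtained by resampling $\varepsilon_0$. The sharpest results concern the linear case.

**Assumption 2.1.** *We have $X_n=\sum_{l\ge0}\psi_l\varepsilon_{n-l}$, where $\sum_l l|\psi_l|<\infty$ and $\hat\psi(\omega)=\sum_l\psi_le(-l\omega)$ has no real zero. Moreover, $\mathbb E\varepsilon_0=0$, $\mathbb E\varepsilon_0^2=1$, and $\mathbb E|\varepsilon_0|^q<\infty$ for some $q>2$.*

### 2.2. The wave-shape F-statistic with growing order

Let $v_0,\dots,v_{K-1}\in\mathbb R^N$ be the discrete prolate spheroidal (DPSS) tapers of bandwidth $W$. Put
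$$\hat X_k(\omega)=\sum_nv_{k,n}X_ne(-n\omega),\qquad V_k=\sum_nv_{k,n},\qquad \hat\mu(\omega)=\frac{\sum_kV_k\hat X_k(\omega)}{\sum_kV_k^2}.$$
Thomson's statistic and the wave-shape F-statistic are
$$T_X(\omega)=\frac{(K-1)|\hat\mu(\omega)|^2\sum_kV_k^2}{\sum_k|\hat X_k(\omega)-V_k\hat\mu(\omega)|^2},\qquad F_X=\max_{f\in\pi_N}\sum_{j=1}^LT_X(jf).$$

The next assumption holds throughout.

**Assumption 2.2.** *The order $L=L(N)$ is regularly varying with index $\gamma\in(0,1)$. For fixed $\beta\in(\gamma,1)$, $\nu>\gamma$ and $0<a<b\le1/2$,*
$$W=N^{-\beta},\qquad 0\le\lfloor2NW\rfloor-K=O(\log^2N),\qquad \pi_N=[a/L,b/L]\cap N^{-1-\nu}\mathbb Z .$$

Thus the tapers resolve neighboring harmonics, no harmonic exceeds the Nyquist frequency, and the grid resolves the highest harmonic. Define
$$\mu_K=\frac{K-1}{K-2},\qquad M_N=\frac{F_X-L\mu_K}{\sqrt L},\qquad p=\frac4{2-\gamma},\qquad t_N=\Big(\frac{N^2\log N}{L}\Big)^{1/4}.$$
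Then $2<p<4$, and $t_N$ is regularly varying with index $1/p$.

## 3. The Gumbel limit and the sharp tail condition

With $\ell_N=\log\frac{(b-a)N}{3\sqrt2}$, the limit in question is
$$\mathbb P\big(\sqrt{2\ell_N}\,M_N-2\ell_N\le x\big)\to\exp(-e^{-x}),\qquad x\in\mathbb R. \tag{1}$$
It involves no parameter of the noise. The first theorem allows nonlinear dependence.

**Theorem 3.1.** *Suppose that $\min S_X>0$, that $\Theta_{m,2}$ decays geometrically, and that $\mathbb E|X_0|^q<\infty$ for some $q>p$. Then (1) holds.*

In particular, four moments suffice for every $\gamma<1$. The next theorem shows that $p$ cannot be lowered.

**Theorem 3.2.** *Under Assumption 2.1, the following are equivalent.*

1. *$N\,\mathbb P(|\varepsilon_0|>t_N)\to0$.*
2. *The limit (1) holds.*
3. *The Kolmogorov distance between $F_X$ and $F_Y$ tends to zero, where $Y$ is the centered Gaussian process with the covariance of $X$.*

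## 4. Limit laws beyond the threshold

The largest gain obtainable from $k$ alignments in a bounded sequence $x$ is
$$\mathcal E_k(x)=\sup\sum_{\mathcal C}\ \sum_{s,t\in\mathcal C,\ s\ne t}x_sx_t\operatorname{sinc}\big(2\pi(u_s-u_t)\big).$$
The supremum is over real offsets $u_s$ and families of disjoint nonempty index sets $\mathcal C$ with $\sum(\#\mathcal C-1)\le k$. Thus $\mathcal E_0=0$. Under Assumption 2.1, set
$$\alpha=\min\big\{p,\ \sup\{q:\mathbb E|\varepsilon_0|^q<\infty\}\big\},\qquad B_N=\sqrt L\,N^{2/\alpha-1},\qquad \mathcal V_k=\frac{\sqrt L}{N}\mathcal E_k(\varepsilon_0,\dots,\varepsilon_{N-1}).$$
Note that $B_N=N^{2/\alpha-2/p+o(1)}$.

**Theorem 4.1.** *Under Assumption 2.1, let $\mathcal M_k=\sqrt{2(1-k\gamma)\log N}+\mathcal V_k$. There are $c>0$ and $\Delta_N=o_P(\sqrt{\log N}+N^{-c}B_N)$ such that*
$$\max_{0\le k<1/\gamma}\mathcal M_k-\Delta_N\ \le\ M_N\ \le\ \max_{0\le k\le1/\gamma}\mathcal M_k+\Delta_N .$$

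The two maxima coincide unless $1/\gamma$ is an integer. No regularity of the tail is required. With a regular tail, we obtain limit laws.

**Corollary 4.2.** *Grant Assumption 2.1 and let $1/\gamma\notin\mathbb N$. Suppose that $\mathbb P(|\varepsilon_0|>x)$ is regularly varying with index $-\alpha$, where $2<\alpha\le p$, and that $\mathbb P(\varepsilon_0>x)/\mathbb P(|\varepsilon_0|>x)\to p_+$. Choose $a_N$ with $N\mathbb P(|\varepsilon_0|>a_N)\to1$. Let $\mathbf x=(\pm E_i^{-1/\alpha})_{i\ge1}$, where the $E_i$ are the arrival times of a unit-rate Poisson process and the signs are independently positive with probability $p_+$.*

*(a) If $a_N/t_N\to c_*\in(0,\infty)$, then*
$$\frac{M_N}{\sqrt{\log N}}\to_d\max_{0\le k<1/\gamma}\Big\{\sqrt{2(1-k\gamma)}+c_*^2\,\mathcal E_k(\mathbf x)\Big\}.$$

*(b) If $a_N/t_N\to\infty$, then*
$$\frac{N}{La_N^2}(F_X-L\mu_K)\to_d\mathcal E_{\lfloor1/\gamma\rfloor}(\mathbf x),$$
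*and a fixed-level test calibrated by $F_Y$ rejects the true null with probability tending to one. When $p_+=1$, the limit is*
$$2\sum_{1\le i<j\le\lfloor1/\gamma\rfloor+1}(E_iE_j)^{-1/\alpha}.$$

**Example 4.3.** The simulations in [LW] use an AR(2) process with Lomax innovations of shape $5$. For that noise, (1) holds for every $\gamma<1$. With shape $5/2$, it holds exactly when $L=o(N^{2/5}\log N)$. The limit is then determined by the three largest innovations for $2/5<\gamma<1/2$, and by the two largest for $\gamma>1/2$.

**Remark 4.4.** When $1/\gamma$ is an integer, Theorems 3.1, 3.2 and 4.1 hold, but we do not identify the heavy-tailed limit. We also make no claim about the additional error from estimating the covariance in the bootstrap of [LW]. Calibration by (1) does not need that step.

## References

[AL11] A. Auffinger and O. Louidor. "Directed polymers in a random environment with heavy tails". In: *Comm. Pure Appl. Math.* 64 (2011).

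[Bal09] R. V. Baluev. "Detecting non-sinusoidal periodicities in observational data using multiharmonic periodograms". In: *Mon. Not. R. Astron. Soc.* 395 (2009).

[Bur73] D. L. Burkholder. "Distribution function inequalities for martingales". In: *Ann. Probab.* 1 (1973).

[CCH20] C. Cerovecki, V. Characiejus, and S. Hörmann. "The maximum of the periodogram of Hilbert space valued time series". arXiv:2007.02188 (2020).

[CCK13] V. Chernozhukov, D. Chetverikov, and K. Kato. "Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors". In: *Ann. Statist.* 41 (2013).

[DM99] R. A. Davis and T. Mikosch. "The maximum of the periodogram of a non-Gaussian sequence". In: *Ann. Probab.* 27 (1999).

[GT12] B. Green and T. Tao. "The quantitative behaviour of polynomial orbits on nilmanifolds". In: *Ann. of Math.* 175 (2012).

[Koi19] Y. Koike. "Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data". In: *Ann. Statist.* 47 (2019).

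[LL09] Z. Lin and W. Liu. "On maxima of periodograms of stationary processes". In: *Ann. Statist.* 37 (2009).

[LLR83] M. R. Leadbetter, G. Lindgren, and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

[LW] Y. Liu and H.-T. Wu. "Multitaper wave-shape F-test for detecting non-sinusoidal oscillations". Preprint.

[LY14] J. O. Lee and J. Yin. "A necessary and sufficient condition for edge universality of Wigner matrices". In: *Duke Math. J.* 163 (2014).

[MRS00] T. Mikosch, S. Resnick, and G. Samorodnitsky. "The maximum of the periodogram for a heavy-tailed sequence". In: *Ann. Probab.* 28 (2000).

[Röl13] A. Röllin. "Stein's method in high dimensions with applications". In: *Ann. Inst. H. Poincaré Probab. Statist.* 49 (2013).

[Tho82] D. J. Thomson. "Spectrum estimation and harmonic analysis". In: *Proc. IEEE* 70 (1982).

[Wu05] W. B. Wu. "Nonlinear system theory: Another look at dependence". In: *Proc. Natl. Acad. Sci.* 102 (2005).

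[Wu26] H.-T. Wu. "Asymptotic zero-centered spectral localization of the weighted taper in Thomson's multitaper F-test". arXiv:2611.01941 (2026).

[ZW17] Z. Zhu and M. B. Wakin. "Approximating sampled sinusoids and multiband signals using multiband modulated DPSS dictionaries". In: *J. Fourier Anal. Appl.* 23 (2017).

## Appendix A. Properties of the tapers

The tapers are the leading eigenvectors of the matrix $A_{st}=2W\operatorname{sinc}(2\pi W(s-t))$, whose eigenvalues are $1>\lambda_0>\lambda_1>\dots>0$. Let $P$ be the projection onto the first $K$ tapers, and let $\mathbf 1$ be the all-ones vector. We quote two facts.

- By [ZW17], $\lambda_{\lfloor2NW\rfloor-1}\ge1/2$. Hence $P\le2A$.
- By [Wu26, Theorem 1.1], for $W$ and $K$ as in Assumption 2.2, $0\le\sqrt N-|P\mathbf 1|\le C\log N/(\sqrt NW)$.

Put $w=P\mathbf 1/|P\mathbf 1|$ and $R=(P-ww^\top)/(K-1)$, so that $R^2=R/(K-1)$. Form a $K\times N$ matrix whose first row is $w^\top$ and whose other rows are an orthonormal basis of the range of $R$, divided by $\sqrt{K-1}$. Denote its columns by $\mathbf u_n$, with $\mathbf u_n=0$ for $n\notin[0,N)$. Then
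$$y_x(\omega):=\sum_n\mathbf u_nx_ne(-n\omega)=:(d_x(\omega),r_x(\omega))\in\mathbb C\times\mathbb C^{K-1},\qquad T_x=\frac{|d_x|^2}{|r_x|^2}.$$
Below, $\omega$ ranges over $\Omega=\{jf:1\le j\le L,\ f\in\pi_N\}$.

**Lemma A.1.** *The following hold for large $N$.*

*(a) $|\mathbf u_n|\prec N^{-1/2}$ and $|R_{st}|\le C/N$.*

*(b) $|w-N^{-1/2}\mathbf 1|+\sum_n|R_{nn}-1/N|+\|R\|_{\rm HS}\prec K^{-1/2}$.*

*(c) $\sum_{j\le L}\big(|d_x(jf)|^2+(K-1)|r_x(jf)|^2\big)\le2|x|^2$ for $f\in\pi_N$.*

*(d) $\sum_{n\in\mathbb Z}|\mathbf u_{n+1}-\mathbf u_n|^2\prec W^2+1/N$. For unit vectors $v,v'$ in the range of $P$, $|\sum_nv_nv'_ne(-2n\omega)|\le CW/\|2\omega\|_{\mathbb T}$.*

*Proof.* (a) We have $P_{nn}\le4W$, which bounds the entries of $R$. The second quoted fact gives $|(I-P)\mathbf 1|^2\le C\log N/W$. Also
$$|(I-A)\mathbf 1|^2\le\mathbf 1^\top(I-A)\mathbf 1\le\int_{W<|f|\le1/2}\frac{df}{\sin^2\pi f}\le \frac CW.$$
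In the identity $P\mathbf 1=A\mathbf 1+P(I-A)\mathbf 1-A(I-P)\mathbf 1$, the rows of $P$ and $A$ have norm at most $2\sqrt W$, and $|A\mathbf 1|_\infty\le C\log N$. Hence $|w|_\infty\prec N^{-1/2}$.

(b) The first term squared is $2-2|P\mathbf 1|/\sqrt N$, and the last term is $(K-1)^{-1/2}$. For the middle term, use
$$\sum_n|P_{nn}-2W|\le\operatorname{tr}|P-A|\le4\operatorname{tr}(A-A^2)+2NW-K\prec1 .$$
Here $\operatorname{tr}(A-A^2)\le\sum_{s\in[0,N),\,t\notin[0,N)}(s-t)^{-2}\le C\log N$.

(c) The $j$th term is at most $2\int_{jf-W}^{jf+W}|\hat x|^2$, where $\hat x$ is the Fourier transform of $x$. These intervals are disjoint modulo one.

(d) A unit vector $v$ in the range of $P$ equals $Av''$ with $|v''|\le2$. It is therefore the restriction of a sequence of norm at most $2$ that is band-limited to $[-W,W]$. Thus $\sum_{n=0}^{N-2}|v_{n+1}-v_n|^2\le CW^2$, and also $|v|_\infty\le2\sqrt W$. Together with (a), this gives the first claim. The sequence $v_nv_n'$, extended by zero, has total variation $O(W)$, so summation by parts gives the second. □

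The next lemma removes a linear filter.

**Lemma A.2.** *Let $X=\psi*\varepsilon$, with i.i.d. centered innovations of unit variance. The filter may be two-sided and depend on $N$, provided that $\sum_l|l\psi_l|\le N^{o(1)}$ and $|\hat\psi|\ge c$. If w.h.p. $|d_\varepsilon|\le N^{o(1)}$ and $|r_\varepsilon|\ge1/2$ on $\Omega$, then*
$$\max_{f\in\pi_N}\sum_{j\le L}|T_X(jf)-T_\varepsilon(jf)|=O_P(N^{-c}\sqrt L).$$

*Proof.* We have
$$y_X(\omega)-\hat\psi(\omega)y_\varepsilon(\omega)=\sum_l\psi_le(-l\omega)\sum_n(\mathbf u_{n+l}-\mathbf u_n)\varepsilon_ne(-n\omega).$$
By symmetrization and the Khintchine–Kahane inequality, the expected maximum over $\Omega$ of the norm of the inner sum is at most $C\sqrt{\log N}\,(\sum_n|\mathbf u_{n+l}-\mathbf u_n|^2)^{1/2}$. By Lemma A.1(d), this is at most $|l|N^{o(1)}(W+N^{-1/2})$. The statistic $T$ is invariant under scalar multiplication of $y$, and $\sqrt L(W+N^{-1/2})\le N^{-c}$. The claim follows. □

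## Appendix B. Concentration and comparison lemmas

Fix $s_0\in(0,1/2]$.

**Definition B.1.** A centered stationary sequence $\xi_n=g_N(\varepsilon_{n-m},\dots,\varepsilon_n)$ with i.i.d. inputs is *admissible at level* $\tau\le N^{1/2-c}$ if $m=O(\log^2N)$, its spectral density lies in $[s_0,1/s_0]$, and
$$\xi_0\prec\tau,\qquad N\,\mathbb E\xi_0^4\le C\tau^4 .$$
We write $\delta=\tau/\sqrt N$ and $\zeta=\delta+\sqrt L\,\delta^2$.

Necessarily $N\le C\tau^4$. For deterministic vectors $c_n$, Rosenthal's inequality on residue classes modulo $m+1$ gives
$$\Big|\sum c_n\xi_n\Big|\prec\Big(\sum|c_n|^2\Big)^{1/2}+\tau\max|c_n|,\qquad \sum\xi_n^2\prec N,\qquad \sum\xi_n^4\prec\tau^4. \tag{2}$$
Hence also $\sum|\xi_n|^3\prec\sqrt N\tau^2$.

Let $Y$ be an independent centered Gaussian sequence with the covariance of $\xi$. It is a moving average of order $m$ by the Fejér–Riesz theorem. Therefore $\xi^\theta=\sqrt\theta\,\xi+\sqrt{1-\theta}\,Y$ is admissible at level $\tau$, uniformly in $\theta\in[0,1]$.

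To smooth the statistic, take $\chi\in C_c^\infty(0,\infty)$ with $\chi(s)=1/s$ on $[s_0/2,2/s_0]$. Put $\mathcal T(d,r)=|d|^2\chi(|r|^2)$ and
$$h_f(x)=\frac1{\sqrt L}\sum_{j\le L}\big(\mathcal T(y_x(jf))-\mu_K\big),\qquad \Gamma(x)=1+\max_\omega|d_x(\omega)|^2 .$$
Every derivative of $\mathcal T$ has operator norm $O(1+|d|^2)$, uniformly in $K$. By Lemma A.1(a,c), any partial derivative $\partial^k$ of order $k$ satisfies
$$|\partial^kh_f|\le\sqrt L\,N^{-k/2+o(1)}\Gamma\quad(k\ge1),\qquad |\nabla\partial^kh_f|\le N^{-k/2+o(1)}\Gamma\quad(k\ge0). \tag{3}$$
By (2), $\Gamma(\xi)\prec1$. This persists uniformly under perturbations of $\xi$ with $\ell^1$ norm $O_\prec(\sqrt N)$ or Euclidean norm $O(1)$.

**Lemma B.2.** *Let $\xi$ be admissible and $G\in C^2(\mathbb R^N)$. Suppose that $|\nabla G(\xi)|\prec b_0$, that $|\nabla G(\xi)|_\infty\prec b_1$, and that all second partial derivatives are bounded by $b_2\Gamma$. Then*
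$$G(\xi)-\mathbb EG(\xi)\prec b_0+\tau b_1+\tau^2b_2 .$$

*Proof.* Let $\mathcal F_i$ be generated by the inputs up to time $i$. Let $\xi^{(i)}$ be $\xi$ with $\varepsilon_i$ resampled, and let $\xi^{\circ i}$ be $\xi$ with the coordinates in $[i-m,i+2m]$ set to zero. Let $\sigma_i$ be the sum of $|\xi_n|+|\xi^{(i)}_n|$ over that interval. Taylor's formula gives
$$G(\xi)-G(\xi^{(i)})=I_i+J_i,\qquad I_i=\langle\nabla G(\xi^{\circ i}),\xi-\xi^{(i)}\rangle,\qquad |J_i|\le O_\prec(b_2)\,\sigma_i^2 .$$
The martingale differences of $G(\xi)$ are $\mathbb E[I_i+J_i|\mathcal F_i]$. By Burkholder's inequality, it suffices to bound the sum of their squares.

We use two inequalities for nonnegative variables $U_i$ [Bur73], the second of which requires them to be adapted:
$$\Big\|\sum\mathbb E[U_i|\mathcal F_i]\Big\|_q\le q\Big\|\sum U_i\Big\|_q,\qquad \Big\|\sum U_i\Big\|_q\le C_q\Big\|\sum\mathbb E[U_i|\mathcal F_{i-1}]\Big\|_q+C_q\|\max U_i\|_q .$$
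The first, with (2), gives $\sum\mathbb E[J_i|\mathcal F_i]^2\prec b_2^2\tau^4$.

Apply the second to $U_i=\mathbb E[I_i|\mathcal F_i]^2$ on each residue class modulo $m+1$. We have $\max U_i\prec\tau^2(b_1+\tau b_2)^2$. The vector $\xi-\xi^{(i)}$ is independent of $(\xi^{\circ i},\mathcal F_{i-m-1})$, so
$$\mathbb E[U_i|\mathcal F_{i-m-1}]\le C(m+1)\,\mathbb E\Big[\sum_{n=i}^{i+m}\partial_nG(\xi^{\circ i})^2\,\Big|\,\mathcal F_{i-m-1}\Big].$$
Finally, $|\partial_nG(\xi^{\circ i})-\partial_nG(\xi)|\le O_\prec(b_2)\sigma_i$. By the first inequality, the sum of these conditional expectations is $O_\prec(b_0^2+Nb_2^2)$. Since $N\le C\tau^4$, the lemma follows. □

From now on, let $\sigma_i=\sum_{|n-i|\le2m}(|\xi_n|+|Y_n|)$.

**Lemma B.3.** *Let $\Psi$ be smooth, with derivatives of polynomial growth. Let $\Psi_i^\theta$ be the supremum of its absolute third partial derivatives with indices within $2m$ of $i$, over all points obtained from $\xi^\theta$ by shrinking those coordinates towards zero. Then*
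$$|\mathbb E\Psi(\xi)-\mathbb E\Psi(Y)|\le C\sup_\theta\mathbb E\sum_i\sigma_i^3\Psi_i^\theta .$$
*If all third partial derivatives are bounded by $b_3\Gamma$, this is $O_\prec(b_3\sqrt N\tau^2)$.*

*Proof.* We have $\frac d{d\theta}\mathbb E\Psi(\xi^\theta)=\sum_i\mathbb E[\dot\xi_i^\theta\,\partial_i\Psi(\xi^\theta)]$, and $\mathbb E\dot\xi_i^\theta=\mathbb E\dot\xi_i^\theta\xi_n^\theta=0$ for all $n$. Obtain $\xi'$ and $\xi''$ from $\xi^\theta$ by setting to zero the coordinates within $m$ and $2m$ of $i$, respectively. Then
$$\partial_i\Psi(\xi^\theta)=\partial_i\Psi(\xi')+\sum_{|n-i|\le m}\xi_n^\theta\,\partial_n\partial_i\Psi(\xi'')+O(\sigma_i^2\Psi_i^\theta).$$
After multiplication by $\dot\xi_i^\theta$, the two main terms have mean zero by independence. Integrate in $\theta$, using $|\dot\xi_i^\theta|\le\sigma_i/\sqrt{\theta(1-\theta)}$. The last claim follows from $\sum\sigma_i^3\prec\sqrt N\tau^2$. □

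**Lemma B.4.** *Let $\xi$ be admissible.*

*(a) $|r_\xi(\omega)|^2-\mathbb E|r_\xi(\omega)|^2\prec K^{-1/2}+\delta$. Hence w.h.p. $\mathcal T(y_\xi)=T_\xi$ on $\Omega$.*

*(b) $\tau|\nabla h_f(\xi)|_\infty\prec\zeta$.*

*(c) $h_f(\xi)-\mathbb Eh_f(Y)\prec1+\zeta$.*

*Proof.* (a) By (2), $|r_\xi|\prec1$. Apply Lemma B.2 with $(b_0,b_1,b_2)=(K^{-1/2},N^{-1/2},C/N)$, and note that $\mathbb E|r_\xi|^2\in[s_0,1/s_0]$.

(b) Apply Lemmas B.2 and B.3 to $G=\partial_nh_f$. By (3), we may take $b_0=N^{-1/2}$ and $b_k=\sqrt LN^{-(k+1)/2+o(1)}$ for $k=1,2,3$. The function $G$ is odd, so $\mathbb EG(Y)=0$. Thus $G(\xi)\prec N^{-1/2}+\tau\sqrt L/N=\zeta/\tau$.

(c) Apply both lemmas to $h_f$, using (b) for $b_1$ and (3) for the other bounds. □

**Proposition B.5.** *Let $\xi$ be admissible with $\zeta\le N^{-c}$. Uniformly in $x\in\mathbb R$ and nonempty $\Pi\subset\pi_N$,*
$$\mathbb P\big(\max_\Pi h_f(\xi)\le x\big)\le\mathbb P\big(\max_\Pi h_f(Y)\le x+N^{-c}\big)+O(N^{-c}),$$
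*and the same holds with $\xi$ and $Y$ exchanged.*

*Proof.* Let $\Lambda=\zeta^{-1/4}$ and $\Psi=\phi\big(\Lambda^{-1}\log\sum_{f\in\Pi}e^{\Lambda h_f}\big)$, where $\phi$ is a smooth step of width $1/\Lambda$. The argument of $\phi$ is within $C\Lambda^{-1}\log N$ of $\max_\Pi h_f$. It therefore suffices to show that the bound in Lemma B.3 is $O_\prec(\Lambda^3\zeta)$.

At the point $\xi^\theta$, define probability weights $\mathsf p_f\propto e^{\Lambda h_f}$ and set $g_{f,i}=\max_{|n-i|\le2m}|\partial_nh_f|$. Define $\sigma_i'$ like $\sigma_i$, with $3m$ in place of $2m$. By (3) and Lemma B.4(b), shrinking the coordinates within $3m$ of $i$ changes $h_f$ by $O_\prec(\zeta)$ and $g_{f,i}$ by $O_\prec(\sqrt L/N)\sigma_i'$. It thus changes each weight by a factor of at most $2$, outside an event whose probability is smaller than every power of $N$. All moments are polynomially bounded, so that event can be ignored.

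Put $\mathsf a_{f,i}=\sigma_ig_{f,i}$ and $\mathsf e_i=(1+\sigma_i')^2\sqrt L/N$. The chain rule and Jensen's inequality give
$$\sigma_i^3\Psi_i^\theta\le O_\prec(\Lambda^3)\Big[\sum_f\mathsf p_f\big\{(\mathsf a_{f,i}+\mathsf e_i)^3+(\mathsf a_{f,i}+\mathsf e_i)\mathsf e_i\big\}+\sigma_i^3\sqrt LN^{-3/2}\Big].$$
We have $\mathsf a_{f,i}\prec\zeta$ and $\sum_i\mathsf e_i^2\prec\zeta^2$, and the last term in the bracket sums to $O_\prec(\zeta)$. By the Cauchy–Schwarz inequality, it remains to prove
$$\mathbb E\sum_{i,f}\mathsf p_f\,\sigma_i^2g_{f,i}^2\prec1 .$$
In the $i$th term, evaluate $\mathsf p_f$ and $g_{f,i}$ with the coordinates within $3m$ of $i$ set to zero. They are then independent of $\sigma_i$, and $\mathbb E\sigma_i^2\prec1$ factors out. Now restore those coordinates. The two replacements cost a bounded factor and a total additive error $O_\prec(\zeta^2)$. What remains is at most $N^{o(1)}\mathbb E\sum_f\mathsf p_f|\nabla h_f|^2$, which is $O_\prec(1)$ by (3). □

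## Appendix C. Gaussian noise and proof of Theorem 3.1

Let $D(x)=\sum_{j=1}^L\cos2\pi jx$, so that $|D(x)|\le\min(L,1/\|x\|_{\mathbb T})$. Define
$$Q_f(x)=\frac1{N\sqrt L}\sum_{s\ne t}x_sx_tD(f(s-t)).$$
Divide $[a/L,b/L]$ into *cells* of length $1/(NL)$, and let $n(\Pi)$ be the number of cells meeting a set $\Pi$.

**Lemma C.1.** *Let $Y$ be Gaussian white noise with variance in $[s_0,1/s_0]$. Then $\mathbb Eh_f(Y)=O(N^{-c})$. If the variance is $1$, then $h_f(Y)-Q_f(Y)\prec N^{-c}$.*

*Proof.* After scaling, the vector $(d_Y,\sqrt{K-1}\,r_Y)$ at $\omega$ has identity covariance. By Lemma A.1(d), its pseudo-covariance has norm $O(\iota_\omega)$, where $\iota_\omega=\min(1,W/\|2\omega\|_{\mathbb T})$. It is therefore the image of a standard complex Gaussian vector under a real-linear map within $O(\iota_\omega)$ of the identity. For the standard vector, $T$ has law $F_{2,2K-2}$, whose mean is $\mu_K$. Consequently
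$$\mathbb E\mathcal T(y_Y(\omega))=\mu_K+O(\iota_\omega+e^{-cK}).$$
Since $\sum_j\iota_{jf}\le C\log N$, the first claim follows.

By Lemmas A.1(c) and B.4(a), the function $L^{-1/2}\sum_j|d_x(jf)|^2\big(\chi(|r_x(jf)|^2)-1\big)$ has gradient $O_\prec(N^{-c})$ at $Y$. The Gaussian Poincaré inequality in $L^q$ then gives
$$h_f(Y)=L^{-1/2}\sum_j(|d_Y(jf)|^2-1)+O_\prec(N^{-c}).$$
The main term differs from $Q_f(Y)$ by a centered quadratic form with entries $L^{-1/2}(w_sw_t-N^{-1}1_{s\ne t})D(f(s-t))$. As $f\asymp1/L$, we have $\sum_tD(f(s-t))^2\le CNL$. By Lemma A.1(a,b), the squared Hilbert–Schmidt norm of this form is $O_\prec(1/K+L/N)$. Hypercontractivity completes the proof. □

Let $\Phi(x)=\big(\frac{\sin\pi Nx}{N\sin\pi x}\big)^2\le\min(1,(N\|x\|_{\mathbb T})^{-2})$. Let $\mathsf c(f,g)$ be the correlation obtained by normalizing the positive semidefinite kernel $L^{-1}\sum_{j,k\le L}\Phi(jf-kg)$. Also put
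$$\rho(u)=\int_0^1\operatorname{sinc}^2(\pi xu)\,dx .$$
Then $\rho(u)=1-\pi^2u^2/9+O(u^4)$ near zero, and $\rho(u)\le C/|u|$.

**Lemma C.2.** *Let $f,g\in[a/L,b/L]$, and let $Y$ be standard Gaussian white noise.*

*(a) $\operatorname{Cov}(Q_f(Y),Q_g(Y))=\mathsf c(f,g)+O(N^{-c})$. If $NL|f-g|$ is bounded, then $\mathsf c(f,g)=\rho(NL(f-g))+O(N^{-c})$.*

*(b) For $\kappa>0$, on an equispaced grid with $O(N^\kappa)$ points per cell, $\sum_g\mathsf c(f,g)\le CN^\kappa L\log N$.*

*(c) For fixed $\vartheta>0$, the set $\{g:\mathsf c(f,g)\ge\vartheta\}$ meets at most $C_\vartheta$ cells. There is $C_0$ such that $\mathsf c(f,g)\le2/3$ whenever $NL|f-g|\ge C_0$.*

*Proof.* (a) The covariance equals
$$L^{-1}\sum_{j,k}[\Phi(jf-kg)+\Phi(jf+kg)]-2L/N.$$
Since $\|jf+kg\|_{\mathbb T}\ge c\min(j+k,2L-j-k)/L$, the terms $\Phi(jf+kg)$ sum to $O(1)$. If $NL|f-g|$ is bounded, the terms with $j\ne k$ contribute $O(L^2/N^2)$ to the kernel, and those with $j=k$ form a Riemann sum for $\rho$. In particular, the normalizing factor is $1+O(N^{-c})$.

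(b) For fixed $j$ and $k$, we have $\sum_g\Phi(jf-kg)\le CN^\kappa L/k$. Sum over $j$ and $k$.

(c) The sum $\sum_k\Phi(jf-kg)$ is at most $1+o(1)$. It is at most $B^{-2}+o(1)$ unless $\|jf/g\|_{\mathbb T}\le B/(Ng)$. Thus $\mathsf c(f,g)\ge\vartheta$ forces $\|jf/g\|_{\mathbb T}\le C_\vartheta L/N$ for at least $\vartheta L/2$ values of $j\le L$.

Vinogradov's lemma [GT12, Lemma 3.2] states that if $\|jx\|_{\mathbb T}\le\iota$ for a fixed positive proportion of $j\le L$, with $\iota$ small enough, then $\|lx\|_{\mathbb T}\le C\iota/L$ for some $1\le l\le C$. The constants depend only on the proportion. Hence $f/g=i/l+O_\vartheta(1/N)$ for coprime $i,l\le C_\vartheta$, which proves the first claim.

For the second, take $\vartheta=2/3$ and $f\le g$. If $l\ge2$, only multiples $j$ of $l$ contribute, and $\mathsf c(f,g)\le1/2+o(1)$. So $i=l=1$, and $NL|f-g|$ is bounded. □

**Proposition C.3.** *Let $\xi$ be admissible with $\zeta\le N^{-c}$. Then (1) holds with $\max_{\pi_N}h_f(\xi)$ in place of $M_N$. Uniformly over deterministic nonempty $\Pi\subset\pi_N$,*
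$$\max_\Pi h_f(\xi)=\sqrt{2\log n(\Pi)}+o_P(\sqrt{\log N}). \tag{4}$$

*Proof.* **Step 1: reduction to a Gaussian process.** Proposition B.5 replaces $\xi$ by $Y$. The sequence $Y$ is a filtered white noise with $\hat\psi=\sqrt{S_\xi}$. Since $S_\xi$ is a trigonometric polynomial of degree at most $m$ with values in $[s_0,1/s_0]$, Bernstein's inequality gives $\sum|l\psi_l|\le C\sup|\hat\psi''|\le Cm^2$. Lemmas A.2, B.4(a) and C.1 now reduce the problem to $Q_f$ evaluated at standard Gaussian white noise.

By [Koi19, Theorem 3.1], the maximum of $n$ centered Gaussian quadratic forms is at Kolmogorov distance $o(1)$ from the maximum of a centered Gaussian vector with unit variances, provided that the fourth cumulants are $o(\log^{-6}n)$ and the covariances agree up to $o(\log^{-2}n)$. The large sieve inequality bounds the operator norm of $Q_f$ by $C/\sqrt L$, so its fourth cumulant is $O(1/L)$. By Lemma C.2(a), it suffices to treat the centered Gaussian process $\mathcal Z_f$ with covariance $\mathsf c$.

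Fix a small $\kappa>0$ and pass to an equispaced subgrid with about $N^\kappa$ points per cell. By Lemma C.2(a) and a union bound, rounding to this subgrid changes $\mathcal Z$ by $O_P(N^{-c})$, uniformly on $\pi_N$.

**Step 2: the Gumbel limit.** A stationary Gaussian process with correlation $1-\lambda u^2/2+o(u^2)$ at zero and $o(1/\log u)$ at infinity has maximum over $[0,T]$ satisfying (1), with $\ell_N$ replaced by $\log(T\sqrt\lambda/2\pi)$ [LLR83, Theorem 8.2.7]. For the correlation $\rho$, we have $\sqrt\lambda/2\pi=1/(3\sqrt2)$, and we take $T=(b-a)N$. The derivative of this process is uniformly $O_P(\sqrt{\log N})$, so it too may be restricted to the subgrid.

Write $\rho=\rho(NL(f-g))$ and $\bar\rho=\max(\mathsf c,\rho)$. By the normal comparison lemma [LLR83, Theorem 4.2.1], the distribution functions of the two maxima differ at $x$ by at most
$$\sum_{f<g}|\mathsf c-\rho|\,(1-\bar\rho^2)^{-1/2}e^{-x^2/(1+\bar\rho)}.$$
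Here $x^2=(2+o(1))\log N$. Enlarge $C_0$ so that $\rho(u)\le2/3$ for $|u|\ge C_0$, and apply Lemma C.2.

- Pairs with $NL|f-g|\le C_0$ contribute at most $N^{3\kappa-c+o(1)}$, with $c$ independent of $\kappa$.
- The other pairs with $\bar\rho\ge\vartheta$ contribute at most $N^{1+2\kappa-6/5+o(1)}$.
- The remaining pairs contribute at most $N^{1+2\kappa+\gamma-2/(1+\vartheta)+o(1)}$.

All three bounds tend to zero when $\kappa$ and $\vartheta$ are small.

**Step 3: subsets.** A union bound over the subgrid points near $\Pi$ gives the upper bound in (4), after letting $\kappa\to0$. By Lemma C.2(c), $\Pi$ contains at least $n(\Pi)/C_\vartheta$ points with pairwise correlations below $\vartheta$. Slepian's inequality gives the lower bound, after letting $\vartheta\to0$. □

*Proof of Theorem 3.1.* Choose $q'$ with $p<q'<\min(q,4)$, and put $\tau=N^{1/q'}$ and $m=\lceil\log^2N\rceil$. Let $\tilde X_n=\mathbb E[X_n|\varepsilon_{n-m},\dots,\varepsilon_n]$. Then $\|X_0-\tilde X_0\|_2\le\Theta_{m+1,2}$ is smaller than every power of $N$, and w.h.p. $\max_{0\le n<N}|\tilde X_n|\le\tau$.

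Let $\xi_n$ be the centered version of $\tilde X_n1_{|\tilde X_n|\le\tau}$. The subtracted mean is $O(\tau/N)$, so w.h.p. $|X-\xi|\le C\delta$. Also $N\mathbb E\xi_0^4\le C\tau^4$ and $\|X_0-\xi_0\|_2\le C\delta$. The latter gives
$$\sup|S_\xi-S_X|\le Cm\delta+\sum_{|l|>m}|\mathbb EX_0X_l|\to0.$$
Thus $\xi$ is admissible for a suitable $s_0$, and $\zeta\le N^{-c}$ because $q'>p$. By (3), Lemma A.1(c) and Lemma B.4(a), $M_N=\max_{\pi_N}h_f(\xi)+O_P(N^{-c})$. Apply Proposition C.3. □

## Appendix D. Outliers and proofs of the remaining results

Grant Assumption 2.1 and take $s_0=1/2$. Fix $\kappa>0$, small in terms of $\alpha,\beta,\gamma,\nu$. Put $\eta=10\kappa$ and $\tau_0=N^{1/\alpha-\kappa}$. The constant $c$ may depend on $\kappa$, whereas $c_0>0$ does not.

Let $\mathcal O=\{0\le n<N:|\varepsilon_n|>\tau_0\}$ and $z=\varepsilon1_{\mathcal O}$. All moments of order below $\alpha$ are finite and $\alpha<4$, so w.h.p.
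$$\#\mathcal O\le N^{4\kappa},\qquad |z|_\infty\le N^{1/\alpha+o(1)},\qquad |z|_1\le N^{1/\alpha+5\kappa}. \tag{5}$$

Replace each outlier by a fresh draw from the law of $\varepsilon_0$ given $|\varepsilon_0|\le\tau_0$. The resulting sequence $\xi'$ is i.i.d. and independent of $z$. Its mean $\mu_0$ is $O(N^{1/\alpha-1+4\kappa})$, its variance is $1+O(N^{-c_0})$, and its fourth moment is at most $\tau_0^{4-\alpha+o(1)}$. Hence $\xi=\xi'-\mu_0\mathbf 1$ is admissible with $m=0$ and
$$\tau=N^{1/\alpha-\kappa'},\qquad \kappa'=(4-\alpha)\kappa/5,\qquad \zeta=\delta+N^{-2\kappa'}B_N .$$
If $\alpha=p$, Proposition C.3 applies to $\xi$. If $\alpha<p$, Lemmas B.4(c) and C.1 give
$$\max_{\pi_N}|h_f(\xi)|\prec N^{-c}B_N. \tag{6}$$

### D.1. Alignments

For a frequency $f$, join $s,t\in\mathcal O$ by an edge when $\|f(s-t)\|_{\mathbb T}\le N^\eta/L$. The *rank* of $f$ is $\#\mathcal O$ minus the number of components of this graph. Let $\Pi_k\subset\pi_N$ consist of the frequencies of rank at least $k$, and let $k_*=\lfloor1/\gamma\rfloor$.

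**Lemma D.1.** *The following hold w.h.p.*

*(a) $n(\Pi_k)\le N^{1-k\gamma+2k\eta}$ for $1\le k\le k_*+1$. In particular, $\Pi_{k_*+1}$ is empty.*

*(b) If $f\in\pi_N$ has rank $k$, then $Q_f(z)\le\mathcal V_k+N^{-c}B_N$. If $k=0$, then $|Q_f(z)|\le N^{-c}B_N$.*

*(c) For each $0\le k<1/\gamma$, there is a set $\Pi\subset\pi_N$, independent of $\xi$, such that $n(\Pi)\ge N^{1-k\gamma-(k+1)\eta}$ and $Q_f(z)\ge\mathcal V_k-N^{-c}B_N$ on $\Pi$.*

*Proof.* Condition on the values of the outliers, listed in random order, and assume (5). Their times are a uniform sample without replacement. Since $(\#\mathcal O)^2=o(N)$, we may treat them as independent and uniform, at a cost $o(1)$ in total variation. A configuration in $\mathcal E_k$ involves at most $2k$ indices, so replacing $\varepsilon$ by $z$ changes $\mathcal V_k$ by at most $N^{-\kappa+o(1)}B_N$.

(a) If a cell meets $\Pi_k$, then at its left endpoint $f_0$ there is a forest with $k$ edges, each satisfying $\|f_0(s-t)\|_{\mathbb T}\le2N^\eta/L$. Since $f_0\asymp1/L$, this holds for at most a fraction $CN^\eta/L$ of the times $t$, whatever $s$ is. Removing leaves one at a time gives
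$$\mathbb E\,n(\Pi_k)\le CN(N^{8\kappa+\eta}/L)^k.$$
Apply Markov's inequality.

(b) Pairs in different components have $|D|\le LN^{-\eta}$. Together they contribute at most $N^{-2\kappa+o(1)}B_N$ to $|Q_f(z)|$. Each component has bounded size by (a). Within it, we can write $f(s-t)\equiv(u_s-u_t)/L\pmod1$ with $|u_s|\le CN^\eta$. Now use
$$D(u/L)=L\operatorname{sinc}(2\pi u)+O(1+|u|).$$

(c) Choose a configuration attaining $\mathcal E_k(z)$ up to an error of $1$, as a function of the values alone. Order each cluster by its offsets and join consecutive points. Delete the edges whose gap exceeds $N^\eta/2$. This changes the value of the configuration by $O(N^{-\eta}|z|_\infty^2)$. We are left with a union of paths having $k'\le k$ edges, with gaps $g_1,\dots,g_{k'}$ and time differences $\Delta=(\Delta_1,\dots,\Delta_{k'})$. Put $\sigma=N^{-\eta}/L$ and
$$\mathcal G=\{f\in[a/L,b/L]:\|f\Delta_i-g_i/L\|_{\mathbb T}\le\sigma\text{ for all }i\}.$$

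We claim that w.h.p. $\mathcal G$ has measure at least $c\sigma^{k'}/L$. Take nonzero smooth functions $\varphi$ and $\varphi_0$ with values in $[0,1]$, supported in $[-1,1]$ and $[a,b]$ respectively. By Poisson summation, the measure of $\mathcal G$ is at least
$$\int\varphi_0(Lf)\prod_i\sum_{l\in\mathbb Z}\varphi\Big(\frac{f\Delta_i-g_i/L+l}{\sigma}\Big)df=\frac{\sigma^{k'}}L\sum_{\mathbf n\in\mathbb Z^{k'}}\hat\varphi_0\Big(-\frac{\mathbf n\cdot\Delta}L\Big)\prod_i\hat\varphi(\sigma n_i)\,e\Big(-\frac{n_ig_i}L\Big).$$
In the last sum, the term $\mathbf n=0$ is a positive constant. By rapid decay, the terms with $|\mathbf n|_\infty>LN^{2\eta}$ or $|\mathbf n\cdot\Delta|>LN^\eta$ total $o(1)$.

For $\mathbf n\ne0$, the quantity $\mathbf n\cdot\Delta$ is an integer combination of the independent times. Up to sign, each $n_i$ is a partial sum of its coefficients, so some coefficient has modulus at least $|\mathbf n|_\infty/k$. Hence
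$$\mathbb P(|\mathbf n\cdot\Delta|\le LN^\eta)\le\frac CN\Big(\frac{LN^\eta}{|\mathbf n|_\infty}+1\Big).$$
The sum of these probabilities over $0<|\mathbf n|_\infty\le LN^{2\eta}$ is at most $C(LN^{2\eta})^kN^{-1}\log N$. This tends to zero because $k\gamma<1$ and $\eta$ is small. The claim follows.

Thus $\mathcal G$ meets at least $cN\sigma^{k'}$ cells. Rounding a point of $\mathcal G$ to $\pi_N$ changes each phase by at most $N^{-\nu}\le\sigma$. Let $\Pi$ consist of the rounded points outside $\Pi_{k'+1}$. By (a), this exclusion removes only $o(N\sigma^{k'})$ cells.

For $f\in\Pi$, the graph contains our paths and has rank at most $k'$, so its nontrivial components have exactly the vertex sets of these paths. The offsets are realized up to $O(N^{-\eta})$. The computation in (b) gives the lower bound for $Q_f(z)$. □

### D.2. Separating the outliers from the bulk

**Lemma D.2.** $M_N=\max_{f\in\pi_N}\{h_f(\xi)+Q_f(z)\}+O_P(N^{-c}B_N)$.

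*Proof.* Write $\varepsilon=\xi+z+\mu_0\mathbf 1-\xi'1_{\mathcal O}$. The third term has Euclidean norm $O(N^{-c_0})$, and w.h.p. the fourth has $\ell^1$ norm at most $N^{5\kappa}$. By (5) and Lemma A.1, $y_\varepsilon-y_\xi=o_P(1)$ uniformly on $\Omega$. Lemmas A.2 and B.4(a), together with (3), therefore give
$$M_N=\max_{\pi_N}h_f(\xi+z)+O_P(N^{-c}).$$

Condition on $z$ and expand $h_f(\xi+z)$ to second order about $\xi$. By (3) and (5), the remainder is $O_\prec(\sqrt LN^{-3/2}|z|_1^3)=O_\prec(N^{-c}B_N)$.

**The quadratic term.** Differentiation gives
$$\partial_s\partial_t\mathcal T(y_\xi(\omega))=2\big(\chi(|r|^2)w_sw_t+|d|^2\chi'(|r|^2)R_{st}\big)\cos2\pi\omega(s-t)+\cdots,$$
where every omitted term contains $\partial_s|r|^2$ or $\partial_t|r|^2$. By (2) and $R^2=R/(K-1)$,
$$\partial_s|r|^2=2\sum_nR_{sn}\xi_n\cos2\pi\omega(s-n)\prec N^{-1/2}(K^{-1/2}+\delta).$$
The omitted terms are thus $O_\prec(N^{-1-c_0})$. By Lemma B.4(a), $\chi(|r|^2)$ and $-\chi'(|r|^2)$ are both $1+O_\prec(N^{-c_0})$. Lemma B.2, with $(b_0,b_1,b_2)=(\sqrt L,\,LN^{-1/2},\,LN^{-1+o(1)})$, gives
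$$\sum_j(|d_\xi(jf)|^2-1)\cos2\pi jf(s-t)\prec LN^{-c_0}.$$
Summing over the harmonics, we obtain
$$\tfrac12\partial_s\partial_th_f(\xi)=L^{-1/2}(w_sw_t-R_{st})D(f(s-t))+O_\prec(\sqrt LN^{-1-c_0}). \tag{7}$$

By Lemma A.1(b), the average of $|N(w_sw_t-R_{st})-1_{s\ne t}|$ is $O_\prec(K^{-1/2})$, both on and off the diagonal. By Markov's inequality and a union bound, w.h.p. this quantity is at most $K^{-1/4}$ for all $s,t\in\mathcal O$. Hence the quadratic term is $Q_f(z)+O_\prec(N^{10\kappa-c_0}B_N)$.

**The linear term.** Apply Lemmas B.2 and B.3 to the odd function $G(x)=\langle\nabla h_f(x),z\rangle$, whose Gaussian mean is zero. By (3), we may take
$$b_0=|z|_1N^{-1/2},\qquad b_2=|z|_1\sqrt LN^{-3/2+o(1)},\qquad b_3=|z|_1\sqrt LN^{-2+o(1)}.$$
Each of $b_0$, $\tau^2b_2$ and $\sqrt N\tau^2b_3$ is $O(N^{-c}B_N)$.

To bound $b_1$, fix any time $t$. The outliers $s$ with $\|f(s-t)\|_{\mathbb T}\le N^\eta/(2L)$ are joined to one another, so there are at most $k_*+1$ of them. All other outliers have $|D(f(s-t))|\le2LN^{-\eta}$. Therefore $\sum_{s\in\mathcal O}|D(f(s-t))|\le CL$, and (7) allows
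$$b_1=\frac{\sqrt L}{N}\big(|z|_\infty+N^{-c_0}|z|_1\big).$$
Then $\tau b_1\le N^{-\kappa'+o(1)}B_N$, and so $G(\xi)\prec N^{-c}B_N$. □

### D.3. Conclusion of the proofs

*Proof of Theorem 4.1.* If $\alpha<p$, combine (6) with Lemmas D.1 and D.2. The terms of order $\sqrt{\log N}$ are absorbed by the error.

If $\alpha=p$, then (4) applies conditionally to any set independent of $\xi$. For the upper bound, split $\pi_N$ according to rank and use Lemma D.1(a,b) in Lemma D.2. For the lower bound, use the sets of Lemma D.1(c). This gives both inequalities with error $(C\sqrt\eta+o_P(1))\sqrt{\log N}$. Since $\eta$ is arbitrarily small, the theorem follows. □

*Proof of Theorem 3.2.* Assume statement 1. By regular variation of $t_N$, we have $\alpha=p$ and $\max_{0\le n<N}|\varepsilon_n|=o_P(t_N)$. Thus $\mathcal V_k=o_P(\sqrt{\log N})$ for every $k$. By Lemma D.1 and (4), both $h_f(\xi)$ and $h_f(\xi)+Q_f(z)$ are at most
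$$\big(\sqrt{2(1-\gamma+2\eta)}+o_P(1)\big)\sqrt{\log N}$$
on $\Pi_1$. Off $\Pi_1$, they differ by $O_P(N^{-c})$. Since $\max_{\pi_N}h_f(\xi)=(1+o_P(1))\sqrt{2\log N}$, w.h.p. neither maximum is attained on $\Pi_1$. Lemma D.2 and Proposition C.3 now give (1).

In particular, (1) holds for Gaussian innovations. The Gumbel law is continuous, so statements 2 and 3 are equivalent.

Finally, suppose that statement 1 fails. Among any three innovations exceeding $x$ in modulus, two have the same sign, and then $\mathcal E_1\ge2x^2$.

If $\alpha=p$, regular variation of $t_N$ yields a subsequence along which $N\mathbb P(|\varepsilon_0|>2t_N)\ge c$. Along it, $\mathcal V_1\ge8\sqrt{\log N}$ with probability bounded away from zero.

If $\alpha<p$, there are $x_i\to\infty$ with $\mathbb P(|\varepsilon_0|>x_i)\ge x_i^{-\alpha-o(1)}$. Along $N_i=\lceil1/\mathbb P(|\varepsilon_0|>x_i)\rceil$, we have $\mathcal V_1\ge N^{-o(1)}B_N$ with probability bounded away from zero.

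In both cases, the lower bound of Theorem 4.1 with $k=1$ shows that $M_N/\sqrt{2\log N}$ does not tend to $1$ in probability. Hence (1) fails. □

*Proof of Corollary 4.2.* Arrange $(\varepsilon_n/a_N)_{0\le n<N}$ by decreasing modulus and append zeros. By the classical Poisson limit for regularly varying samples, this sequence converges in law to $\mathbf x$ in the supremum norm. The functional $\mathcal E_k$ is permutation invariant, homogeneous of degree two, and locally Lipschitz in that norm. Since $\sqrt L/N=\sqrt{\log N}/t_N^2$, both limits follow from Theorem 4.1. Moreover, $\mathcal E_1(\mathbf x)>0$ almost surely. In case (b), therefore, $M_N/\sqrt{\log N}\to\infty$ in probability, which proves the claim about rejection.

For a nonnegative sequence, equal offsets are optimal. Given two clusters, remove one point from the cluster not containing their largest value, and merge the rest into the other cluster. This preserves $\sum(\#\mathcal C-1)$. It does not decrease the sum, because each lost product is replaced by a product with that largest value. A single cluster consisting of the $k+1$ largest entries is therefore optimal, which gives the final formula. □
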